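# The Scaling Exponent Splits Epistemic Uncertainty: Coverage of Tuned Deep Ensembles in the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

The members of a deep ensemble share one dataset, so their spread records procedural variability and omits data variability and bias. We show that tuning ties these quantities together. We study infinitely wide networks in the neural tangent kernel (NTK) regime, trained with squared loss on noisy labels, with the training time tuned over a range linear in the sample size. Take any continuous NTK, any input distribution on a compact set, and a target in a class containing the kernel's Hilbert space. Then the tuned excess risk has scaling exponent $\beta$ if and only if the fraction of it due to data variance tends to $\beta$. Suppose also that $0<\beta<1$ and that the random initial function is diffuse and rougher than the target. Then the squared error of a validation-stopped ensemble of size $m$, divided by its squared spread, tends to $1/m+\beta/(1-\beta)$. For ReLU networks of any depth, smooth positive densities on a closed $d$-manifold, and Hölder targets with $3/2$ square-integrable derivatives, the ratio of data variance to procedural variance tends to $3/d$. This yields confidence statements for the true regression function without resampling. With normalized uniform inputs and constant noise variance, the usual error bars of a large ensemble are asymptotically too narrow for $d<3$, exact for $d=3$, and conservative for $d>3$.

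## 1 Introduction

A common way to attach an error bar to a neural network is to retrain it from several random initializations and report the spread of the predictions [1]. Huang, Lam and Zhang [2] separated epistemic uncertainty into *procedural variability*, caused by the training run, and *data variability*, caused by the sample. An ensemble's spread estimates only the first. Their work leaves three questions.

1. *What fixes the balance?* In their experiments, procedural variance grows faster with the dimension than data variance does, and it dominates on real datasets.
2. *Can the spread be trusted?* It has no evident relation to data variance or bias.
3. *Where should effort go?* Choosing between more networks and more data requires both variances.

We answer these questions in the kernel regime used in [2]. Training removes initialization noise and accumulates label noise. A network tuned for its own accuracy stops when the two effects balance at the margin. The variance that the ensemble sees then determines the variance that it does not see. If the target is smoother than the random initial function, the bias is already negligible at that time.

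Our contributions, all for squared loss and noisy labels, are as follows.

(1) We prove that the scaling exponent of the tuned learning curve is the limiting share of data variance in the excess risk (Theorem 3.2). We assume a condition on the target, but no eigenvalue decay rate, eigenfunction bound or input density.

(2) For smooth targets, diffuse initializations and exponents in $(0,1)$, we find the limiting ratio of error to spread for ensembles stopped on a validation set (Theorem 4.1).

(3) For ReLU networks on closed manifolds, we obtain the ratio $3/d$ and the limiting coverage at typical test points, and show that the smoothness threshold $3/2$ is sharp (Theorem 5.1). For smooth targets, constant noise variance and $d\ge3$, the ratio also holds on domains such as cubes (Theorem 5.2).

**Related Work.** The Gaussian description of wide ensembles is due to [3, 4], and [5] modifies training to make it a Bayesian posterior. The sequel [6] to [2] gives exact frequentist intervals using auxiliary networks with batching or the bootstrap. Its target is the regularized population predictor. Ours is the true regression function, and we leave the ensemble unmodified. Recent papers argue that ensemble spread is incomplete or reflects only optimization [7, 8]. We give conditions under which it nevertheless determines the whole error.

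The closest result for ReLU networks is by Chen, Li and Lin [9]. They identified the smoothness of the initial function and the resulting rate $n^{-3/(d+3)}$, up to $n^{\epsilon}$. They did not study the variance split or coverage. Li, Gan, Shi and Lin [10] proved asymptotically exact kernel learning curves under power-law eigenvalues and an eigenfunction bound. For the targets and times considered here, we remove both hypotheses. Our proof combines their contour-integral method with a replace-one argument in the spirit of [11].

Two classical ideas lie behind our results. Optimal bandwidths fix the ratio of variance to squared bias in kernel smoothing [12]. Priors rougher than the truth give conservative credible sets [13]. The ReLU kernel expansions we use go back to [14].

## 2 Statistical Framework

Let $P$ be a distribution with full support on a compact metric space $\mathcal X$. Unmarked norms and inner products are those of $L^2(P)$. The training set $\mathcal D$ consists of $n$ independent copies of $(X,Y)$, where $X\sim P$, $Y=f^*(X)+\varepsilon$ and $f^*\in L^2(P)$.

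An infinitely wide network has an NTK $K$. It starts from a centered Gaussian process $f_0$ with covariance $\Sigma$, independent of $\mathcal D$.

**Assumption 1.** (a) The kernels $K$ and $\Sigma$ are continuous, $\Sigma$ and $K-\Sigma$ are positive semidefinite, and $\Sigma$ has infinite rank. (b) For all real $s$, $\mathbb E[e^{s\varepsilon}\mid X]\le e^{s^2\sigma_+^2/2}$. Also $\sigma^2(x):=\mathbb E[\varepsilon^2\mid X=x]\ge\sigma_-^2>0$.

In the standard NTK parametrization, $\Sigma$ is the output layer's contribution to $K$, so $K-\Sigma$ is positive semidefinite.

**Training.** Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, let $k_x=K(x,\cdot)$, and let $P_n$ be the empirical input distribution. Put $T=P(k\otimes k)$ and $T_n=P_n(k\otimes k)$. We also write $T$ for the integral operator of $K$ on $L^2(P)$, with positive eigenvalues $\mu_j$ and orthonormal eigenfunctions $e_j$. The integral operator of $\Sigma$ is $T_\Sigma$. The trained network is

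$$
h_t=f_0+\varphi_t(T_n)\,\frac1n\sum_{i=1}^n\big(Y_i-f_0(X_i)\big)k_{X_i},\qquad \varphi_t(z)=\frac{1-r(tz)}z .
$$

The choice $r(z)=e^{-z}$ is gradient flow stopped at time $t$. The choice $r(z)=(1+z)^{-1}$ is the predictor of [2], with weight decay $1/t$ toward the initialization. Our theorems cover both.

**Sources of uncertainty.** The excess risk $R_n(t)=\mathbb E\|h_t-f^*\|^2$ is the sum of

$$
\mathrm{Bias}_n(t)=\|\mathbb Eh_t-f^*\|^2,\quad
\mathrm{DV}_n(t)=\mathbb E\|\mathbb E[h_t|\mathcal D]-\mathbb Eh_t\|^2,\quad
\mathrm{PV}_n(t)=\mathbb E\|h_t-\mathbb E[h_t|\mathcal D]\|^2 .
$$

The last two are the data and procedural variances of [2], averaged over test inputs. We compare the three terms with

$$
b(t)=\|r(tT)f^*\|^2,\qquad \frac{a(t)}n=\frac1n\sum_j\sigma_j^2\big(1-r(t\mu_j)\big)^2,\qquad p(t)=\sum_jc_j\,r(t\mu_j)^2 .
$$

Here $\sigma_j^2=P(\sigma^2e_j^2)\in[\sigma_-^2,\sigma_+^2]$ and $c_j=\langle e_j,T_\Sigma e_j\rangle\le\mu_j$. Thus $p(t)=\mathbb E\|r(tT)f_0\|^2$.

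**Assumption 2.** We have $f^*=f_1+f_2$, where $f_1$ lies in the closed span of the $e_j$ with $\langle f_1,e_j\rangle^2\le M\mu_j$ for some $M\ge0$, and $\|r(tT)f_2\|^2=o(p(t))$ as $t\to\infty$.

Every $f^*\in\mathcal H$ satisfies this with $M=\|f^*\|_{\mathcal H}^2$.

**Tuning.** Fix any $A>\max\{1,(1+M)/\sigma_-^2\}$ and let $\mathcal T_n=\{1,\dots,\lfloor An\rfloor\}$. Let $t_n$ minimize $R_n$ over $\mathcal T_n$, and put $R(n)=R_n(t_n)$. The learning curve has *scaling exponent* $\beta$ if $R(\lfloor cn\rfloor)/R(n)\to c^{-\beta}$ for every $c>0$. This allows logarithmic factors.

## 3 Quantifying Data Variability from the Learning Curve

Put $Q_n(t)=b(t)+p(t)+a(t)/n$.

**Proposition 3.1.** Under Assumptions 1 and 2, uniformly over $t\in\mathcal T_n$,

$$
|\mathrm{Bias}_n(t)-b(t)|+|\mathrm{DV}_n(t)-a(t)/n|+|\mathrm{PV}_n(t)-p(t)|=o(Q_n(t)).
$$

To leading order, the sample size therefore enters the risk only through the data variance. An envelope argument turns this into a statement about the *data share* $\beta_n=\mathrm{DV}_n(t_n)/R(n)$.

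**Theorem 3.2.** Suppose Assumptions 1 and 2 hold.

(i) For $\beta\in[0,1]$, the learning curve has scaling exponent $\beta$ if and only if $\beta_n\to\beta$.

(ii) Whether or not an exponent exists,

$$
\frac1{\log n}\sum_{k\le n}\frac{\beta_k}k=-\frac{\log R(n)}{\log n}+o(1).
$$

Slow learning curves are thus exactly those on which data variance is a small part of the error.

## 4 Coverage of Deep Ensembles

We now train $m\ge2$ networks on $\mathcal D$ from independent initializations. Each member chooses $t\in\mathcal T_n$ to minimize its own squared loss on an independent validation set of size $n'\asymp n$. Call the results $h^{(1)},\dots,h^{(m)}$ and put

$$
\bar h=\frac1m\sum_ih^{(i)},\qquad S(x)^2=\frac1{m-1}\sum_i\big(h^{(i)}(x)-\bar h(x)\big)^2 .
$$

**Assumption 3.** As $t\to\infty$, $b(t)=o(p(t))$ and $\|r(tT)T_\Sigma\, r(tT)\|_{\rm op}=o(p(t))$. Also $\sup_{t\ge1}\|r(tT)f^*\|_\infty<\infty$.

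The first condition says that the target is learned faster than the initialization is forgotten. It implies Assumption 2 with $M=0$. The second says that the remaining initialization noise is diffuse, meaning that no single direction dominates it.

**Theorem 4.1.** Suppose Assumptions 1 and 3 hold and the scaling exponent is $\beta\in(0,1)$. Then, for fixed $m$, in probability,

$$
\frac{\|S\|^2}{R(n)}\to1-\beta,\qquad \frac{\|\bar h-f^*\|^2}{\|S\|^2}\to\frac1m+\frac\beta{1-\beta}.
$$

Hence the ball of radius $z\|S\|$ around $\bar h$ contains $f^*$ with probability tending to one if $z^2>1/m+\beta/(1-\beta)$. The probability tends to zero if the inequality is reversed.

For a large ensemble, the unadjusted spread is therefore conservative when $\beta<1/2$ and overconfident when $\beta>1/2$. In the first case, Assumption 3 is automatic for targets in $\mathcal H$.

**Proposition 4.2.** If Assumption 1 holds, $f^*\in\mathcal H$, and the scaling exponent is less than $1/2$, then Assumption 3 holds.

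## 5 ReLU Networks

Consider a fully connected ReLU network with $L\ge1$ hidden layers and a bias in the first layer, as in [9]. Put $\rho(x)=\sqrt{1+|x|^2}$, and let $\theta_0$ be the angle between $(x,1)$ and $(x',1)$. Starting from $K_0=\cos\theta_0$, define

$$
\cos\theta_l=\frac{\sin\theta_{l-1}+(\pi-\theta_{l-1})\cos\theta_{l-1}}\pi,\qquad K_l=K_{l-1}\Big(1-\frac{\theta_{l-1}}\pi\Big)+\cos\theta_l .
$$

Then $K=\rho(x)\rho(x')K_L$ and $\Sigma=\rho(x)\rho(x')\cos\theta_L$.

Let $\mathcal X$ be a smooth compact $d$-dimensional submanifold of Euclidean space, without boundary. Give it the metric pulled back from the unit sphere by $x\mapsto(x,1)/\rho(x)$. Let $q$ be the density of $P$ with respect to the resulting volume, and put

$$
\zeta=(\rho^2q)^{-1/(d+1)},\qquad
\Theta(x)=\frac3d\cdot\frac{\sigma^2(x)}{\zeta(x)^2}\cdot\frac{P(\rho^2\zeta^3)}{P(\sigma^2\rho^2\zeta)} .
$$

**Theorem 5.1.** Suppose Assumption 1(b) holds, $q$ is smooth and positive, and $\sigma^2$ is continuous. In (i)–(iii), let $f^*$ be Hölder continuous and lie in the Sobolev space $H^{3/2}(\mathcal X)$.

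(i) Assumptions 1 and 3 hold, $R(n)\sim c\,n^{-3/(d+3)}$ for some $c>0$, and

$$
\frac{\mathrm{DV}_n(t_n)}{\mathrm{PV}_n(t_n)}\to\frac3d,\qquad \frac{\|\bar h-f^*\|^2}{\|S\|^2}\to\frac1m+\frac3d\quad\text{in probability.}
$$

(ii) Let $\mathsf t_{m-1}$ be a Student variable. For every $z>0$,

$$
\int\Big|\,\mathbb P\big(|\bar h(x)-f^*(x)|\le zS(x)\big)-\mathbb P\Big(|\mathsf t_{m-1}|\le\frac z{\sqrt{1/m+\Theta(x)}}\Big)\Big|\,dP(x)\to0 .
$$

(iii) Suppose $\sigma^2$ is constant, and put

$$
\hat v(x)=\frac3d\,\|S\|^2\,\frac{(\rho^2S)^{2/3}(x)}{P\big((\rho^2S)^{2/3}\big)} .
$$

The probability that $\bar h(x)\pm z_{1-\alpha/2}\sqrt{\hat v(x)+S(x)^2/m}$ covers $f^*(x)$ tends to $1-\alpha$ in $L^1(P)$, as $n\to\infty$ and then $m\to\infty$. Here $z_{1-\alpha/2}$ is the normal quantile.

(iv) For each $s<3/2$, some $f^*\in H^s(\mathcal X)$ satisfies Assumption 2 and has $\mathrm{PV}_n(t_n)/R(n)\to0$.

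The ratio in (i) does not depend on the depth, the ambient dimension, the density, the noise or the target. By (iv), the spread can be negligible relative to the error for rougher targets.

If the inputs have constant norm, $P$ is uniform and $\sigma^2$ is constant, then $\Theta\equiv3/d$. The Student interval with standard error $S(x)\sqrt{1/m+3/d}$ is then asymptotically exact in the sense of (ii), even for $m=2$. For large $m$, the customary interval $\bar h\pm1.96\,S$ has limiting coverage of about 74%, 89%, 95% and 99.9% for $d=1,2,3,8$.

The ratio also holds with boundaries and vanishing densities.

**Theorem 5.2.** Let $d\ge3$, and let $P$ have a bounded, compactly supported density on $\mathbb R^d$ that is continuous almost everywhere. Suppose Assumption 1(b) holds, $\sigma^2$ is constant and $f^*\in C^\infty(\mathbb R^d)$. Then the conclusions of Theorem 5.1(i) hold.

This includes the cube distributions of [2] with $d\ge4$. Those experiments use a fixed penalty, so their agreement with the ratio $3/d$ is only qualitative.

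## 6 Summary and Guidance

Under the hypotheses of Theorem 4.1, ordinary training runs determine the whole decomposition.

a) *Exponent.* Let $S_{1/2}$ be the spread of a second tuned ensemble trained on half the data. Then $\hat\beta=\log_2(\|S_{1/2}\|^2/\|S\|^2)$ tends to $\beta$ in probability.

b) *Components.* The quantities $\|S\|^2$, $\hat\beta\|S\|^2/(1-\hat\beta)$ and $\|S\|^2/(1-\hat\beta)$ are ratio-consistent for the procedural variance, the data variance and the excess risk. Four networks suffice, and the norms are averages over unlabeled inputs.

c) *Effort.* An ensemble of size $m$ asymptotically matches one tuned network given $(\beta+(1-\beta)/m)^{-1/\beta}$ times as much data.

## 7 Concluding Remarks

In the kernel regime, tuning links procedural and data variability through the slope of the learning curve. For smooth targets, random initialization also forces enough training to make the bias negligible. The price for ReLU networks is the rate $n^{-3/(d+3)}$, however smooth the target is.

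Our results concern infinite width and a fixed distribution, and the pointwise statements hold for most test points rather than for each one. We do not know whether a similar law holds under feature learning.

## Appendix A. Proofs for Sections 3 and 4

Constants $c,C>0$ may depend on the fixed problem, but not on $n$ or $t$. Write

$$
B=b+p,\qquad \kappa_j=c_j+\langle f_1,e_j\rangle^2\le(1+M)\mu_j,\qquad Q(n)=\inf_{t\ge0}Q_n(t),
$$

where $n>0$ may be real. Then $Q(n)$ is nonincreasing and $nQ(n)$ is nondecreasing.

For both filters, $1-r$ is increasing and concave, and $z/(1+z)\le1-r(z)\le\min(1,z)$. So $B$ decreases, $a$ increases, and $a(ut)\le u^2a(t)$ for $u\ge1$.

**Lemma A.1.** Under Assumptions 1 and 2, we have $Q(n)\to0$, $Q(n)\ge c\sum_j\min(\kappa_j,1/n)$, $nQ(n)\to\infty$ and $\min_{\mathcal T_n}Q_n\sim Q(n)$.

*Proof.* Let $\tilde B(t)=\sum_j\kappa_jr(t\mu_j)^2$. Assumption 2 gives $B\sim\tilde B$ at infinity, hence $B\asymp\tilde B$ on $[0,\infty)$. In particular $B(t)\to0$, so $Q(n)\to0$.

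The $j$th summand of $\tilde B+a/n$ is $\kappa_jr^2+\sigma_j^2(1-r)^2/n$, which is at least $\frac12\min(\kappa_j,\sigma_-^2/n)$. This proves the lower bound. Infinitely many $\kappa_j$ are positive, so $nQ(n)\to\infty$.

Since $(1-r(z))/r(z)\ge z$, each summand is nondecreasing for $t\ge n(1+M)/\sigma_-^2$. Take times with $Q_n(t)\sim Q(n)$. They tend to infinity because $B$ is positive and decreasing. Truncating them at $n(1+M)/\sigma_-^2$ and rounding up increases $Q_n$ by a factor of at most $1+o(1)$, and gives elements of $\mathcal T_n$. ∎

Define

$$
\bar\varepsilon=\frac1n\sum_i\varepsilon_ik_{X_i},\quad Z_t=\varphi_t(T)\bar\varepsilon,\quad G_t=r(tT)(f_0-f^*),\quad U_t=G_t+Z_t,\quad W_t=h_t-f^*-U_t .
$$

Pointwise, $r(tT)g$ means $g-\varphi_t(T)P(gk)$. We have $\mathbb E\|G_t\|^2=B(t)$ and $\mathbb E\|Z_t\|^2=a(t)/n$. Put $V_n(t)=Q(n)+a(t)/n\le2Q_n(t)$.

**Lemma A.2.** Under Assumptions 1 and 2,

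$$
\mathbb E\int\max_{t\in\mathcal T_n}\frac{W_t(x)^2}{V_n(t)}\,dP(x)\to0 .
$$

*Proof.* Throughout, $\tau$ ranges over the powers of two in $[1,An]$.

**Step 1: resolvents.** For $t\in[\tau,2\tau]$ and $z\ge0$, Cauchy's formula gives

$$
\varphi_t(z)=\int(z+s/\tau)^{-1}\,\nu_{t/\tau}(ds).
$$

For gradient flow, take $\nu_u(ds)=e^{us}ds/(2\pi is)$ on the rays $\arg s=\pm3\pi/4$, $|s|\ge1$, joined by the unit arc through $1$. For weight decay, take $\nu_u(ds)=ds/(2\pi i(s-1/u))$ on the circle $|s-3/4|=1/2$.

In each case, the measures $|\nu_u|$, $u\in[1,2]$, are dominated by one finite measure $\nu$ with finite second moment. On its support, $\lambda=s/\tau$ satisfies

$$
|z+\lambda|\ge(z+1/\tau)/12\qquad(z\ge0).\tag{1}
$$

With $g=f^*-f_0$, put

$$
w_\lambda=(T_n+\lambda)^{-1}P_n(gk)-(T+\lambda)^{-1}P(gk),\qquad v_\lambda=\big[(T_n+\lambda)^{-1}-(T+\lambda)^{-1}\big]\bar\varepsilon .
$$

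Then, pointwise,

$$
\sup_{t\in[\tau,2\tau]}|W_t|\le\int\big(|w_{s/\tau}|+|v_{s/\tau}|\big)\,\nu(ds).\tag{2}
$$

**Step 2: leverages.** Let $\omega(\delta)=\sup_x\delta\langle k_x,(T+\delta)^{-1}k_x\rangle_{\mathcal H}$. Full support makes $T$ injective on $\mathcal H$, so $\omega(\delta)\downarrow0$ as $\delta\downarrow0$ by Dini's theorem.

Let $\mathcal E=\{\|T_n-T\|_{\rm op}\le n^{-1/4}\}$. The Hilbert–Schmidt norm of $T_n-T$ has mean $O(n^{-1/2})$ and bounded differences $O(1/n)$. Hence $\mathbb P(\mathcal E^c)\le Ce^{-c\sqrt n}$, also conditionally on any one input. Moreover,

$$
\|w_\lambda\|_{\mathcal H}\le Cn(P_n|g|+P|g|),\qquad \|v_\lambda\|_{\mathcal H}\le Cn\|\bar\varepsilon\|_{\mathcal H}.
$$

So $\mathcal E^c$, and its copy in Step 4, contribute $O(n^2e^{-c\sqrt n})$ to the second moments below. We omit these terms.

Put $\delta_\tau=\max(1/\tau,n^{-1/4})$. On $\mathcal E$ we have $T_n+2\delta_\tau\succeq T+\delta_\tau$, and therefore

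$$
(T_n+1/\tau)^{-1}\preceq N_\tau:=2\tau\delta_\tau(T+\delta_\tau)^{-1}.\tag{3}
$$

Let $\ell_\tau=n^{-1}\sup_x\langle k_x,N_\tau k_x\rangle_{\mathcal H}=2\tau\omega(\delta_\tau)/n$. Then

$$
\sum_\tau\ell_\tau\le C\big(\omega(n^{-1/4})+n^{-3/4}\big)\to0.\tag{4}
$$

**Step 3: the noise term.** We have $v_\lambda=-(T+\lambda)^{-1}(T_n-T)(T_n+\lambda)^{-1}\bar\varepsilon$. Given the inputs, $\bar\varepsilon$ is centered with covariance at most $\sigma_+^2T_n/n$. Put $D=T^{1/2}(T+1/\tau)^{-1}$. By (1), (3) and independence,

$$
\mathbb E\|v_\lambda\|^2\le\frac Cn\,\mathbb E\|D(T_n-T)N_\tau^{1/2}\|_{\rm HS}^2
\le\frac{C\ell_\tau}n\,\mathbb E\|Dk_X\|_{\mathcal H}^2
=\frac{C\ell_\tau}n\sum_j\Big(\frac{\tau\mu_j}{1+\tau\mu_j}\Big)^2\le C\ell_\tau\frac{a(\tau)}n.\tag{5}
$$

**Step 4: the signal term.** Put $g_\lambda=g-(T+\lambda)^{-1}P(gk)$ and write $w=w_\lambda$. Then

$$
(T_n+\lambda)w=(P_n-P)(g_\lambda k).
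$$

By (1) and (3),

$$
\mathbb E|w(X_1)|^2=\mathbb E\|T_n^{1/2}w\|_{\mathcal H}^2\le C\,\mathbb E\|N_\tau^{1/2}(P_n-P)(g_\lambda k)\|_{\mathcal H}^2\le C\ell_\tau\,\mathbb E\|g_\lambda\|^2 .
$$

Replace $X_1$ by an independent $X_0\sim P$, and mark the new objects with primes. Subtracting the two equations gives

$$
(T_n'+\lambda)(w'-w)=\tfrac1n\big[(g_\lambda-w)(X_0)k_{X_0}-(g_\lambda-w)(X_1)k_{X_1}\big].
$$

On $\mathcal E'$, it follows that

$$
|w(X_0)|\le|w'(X_0)|+12\ell_\tau\sum_{i=0,1}\big(|g_\lambda(X_i)|+|w(X_i)|\big).
$$

For large $n$, (4) lets us absorb the term $|w(X_0)|$ on the right. Since $w'(X_0)$ has the law of $w(X_1)$,

$$
\mathbb E\|w_\lambda\|^2\le C\ell_\tau\mathbb E\|g_\lambda\|^2\le C|s|^2\ell_\tau J(\tau),\qquad J(\tau):=\mathbb E\|(1+\tau T)^{-1}g\|^2.\tag{6}
$$

**Step 5: summation.** By (2) and (4)–(6), it remains to show that $\sum_\tau\ell_\tau J(\tau)=o(Q(n))$.

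Assumption 2 gives $\|r(tT)f_2\|^2\le Cp(t)$ for all $t\ge0$. Hence $J(\tau)\le C\sum_j\kappa_j(1+\tau\mu_j)^{-2}$. For gradient flow this uses $(1+y)^{-2}=\int_0^\infty se^{-s}e^{-sy}ds$.

Fix $\tau_0$. The terms with $\tau<\tau_0$ total $O(\tau_0/n)=o(Q(n))$. Since $\sum_\tau\tau\mu/(1+\tau\mu)^2\le C$ for every $\mu>0$,

$$
\sum_{\tau\ge\tau_0}\frac{\ell_\tau\kappa_j}{(1+\tau\mu_j)^2}\le\min\Big\{\kappa_j\sum_\tau\ell_\tau,\ \frac{C\omega(\delta_{\tau_0})}n\Big\}.
$$

Sum over $j$ and apply Lemma A.1. This gives $\limsup_n\sum_\tau\ell_\tau J(\tau)/Q(n)\le C\omega(1/\tau_0)$. Let $\tau_0\to\infty$. ∎

**Proof of Proposition 3.1.** The three risk components are squared norms of orthogonal projections of $h_t-f^*$ in $L^2(\mathbb P\otimes P)$. The same projections of $U_t$ are $-r(tT)f^*$, $Z_t$ and $r(tT)f_0$. Their squared norms are $b(t)$, $a(t)/n$ and $p(t)$. By Lemma A.2, $\mathbb E\|W_t\|^2=o(Q_n(t))$ uniformly, and the claim follows. ∎

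**Proof of Theorem 3.2.** Proposition 3.1 and Lemma A.1 give $R(n)\sim Q_n(t_n)\sim Q(n)$ and $\beta_n=a(t_n)/(nQ(n))+o(1)$. For every $t$ and $u>0$,

$$
Q(n/u)\le Q_n(t)+(u-1)\,a(t)/n.\tag{7}
$$

At $t=t_n$ and for fixed $u$, this yields

$$
Q(n/u)/Q(n)\le1+(u-1)\beta_n+o(1).\tag{8}
$$

It extends to real $n$, with $\beta_{\lfloor n\rfloor}$, because $Q(n)\sim Q(\lfloor n\rfloor)$.

(i) Suppose the exponent is $\beta$. Every limit point $y$ of $\beta_n$ satisfies $u^\beta\le1+(u-1)y$ for all $u>0$. Letting $u\to1$ from both sides gives $y=\beta$.

Conversely, suppose $\beta_n\to\beta$. Applying (8) $k$ times with $u^{1/k}$ gives

$$
\limsup_n Q(n/u)/Q(n)\le\big(1+(u^{1/k}-1)\beta\big)^k .
$$

The right side tends to $u^\beta$ as $k\to\infty$. The same bound for $1/u$ supplies the matching lower limit.

(ii) Take logarithms in (8) and integrate over sample sizes $x\in[1,n]$ against $dx/x$. Since $\log Q$ is $1$-Lipschitz in $\log x$,

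$$
-(\log u)\log Q(n)\le(u-1)\sum_{k\le n}\beta_k/k+o(\log n).
$$

Divide by $\log n$, let $n\to\infty$, and then let $u\to1$ from both sides. ∎

**Proof of Theorem 4.1.** Write $Q=Q(n)$. By Theorem 3.2, $a(t_n)/n\sim\beta Q$, $B(t_n)\sim(1-\beta)Q$ and $nQ=n^{1-\beta+o(1)}$. We first treat one member, whose selected time is $\hat t$.

**Step 1: a single time.** The Gaussian variance formula gives

$$
\operatorname{Var}\|r(tT)f_0\|^2\le2\,p(t)\,\|r(tT)T_\Sigma r(tT)\|_{\rm op}.
$$

By Assumption 3, $\|G_t\|^2/B(t)\to1$ in probability as $t\to\infty$.

Next, $Z_t$ is the average of $n$ independent copies of $\psi=\varepsilon\varphi_t(T)k_X$. The covariance $\Xi$ of $\psi$ on $L^2(P)$ has trace $a(t)$ and norm at most $\sigma_+^2$. For $t\in\mathcal T_n$ we have $\|\varphi_t(T)k_x\|^2\le tK(x,x)\le Cn$, so $\mathbb E\|\psi\|^4\le Cn\,a(t)$. Therefore

$$
\operatorname{Var}\|Z_t\|^2\le\frac{\mathbb E\|\psi\|^4}{n^3}+\frac{2\operatorname{tr}\Xi^2}{n^2}\le\frac{Ca(t)}{n^2},\qquad \mathbb E\langle G_t,Z_t\rangle^2\le\frac{CB(t)}n.\tag{9}
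$$

**Step 2: all times.** Each coordinate of $G_t$ shrinks with $t$ and each coordinate of $Z_t$ grows, without changing sign. Hence, for $s\le t$,

$$
\|G_s-G_t\|^2\le\|G_s\|^2-\|G_t\|^2,\qquad\|Z_t-Z_s\|^2\le\|Z_t\|^2-\|Z_s\|^2.\tag{10}
$$

Let $I=\{t\in\mathcal T_n:\max(B(t),a(t)/n)\le128Q\}$. For large $n$ this is an interval containing $t_n$, and $\min I\to\infty$.

For any $\epsilon>0$, split $I$ into $O(1/\epsilon)$ intervals on which $B$ and $a/n$ vary by at most $\epsilon Q$. Apply Step 1 at their endpoints and (10) between them. Since $\epsilon$ is arbitrary, uniformly on $I$,

$$
\|G_t\|^2=B(t)+o_{\mathbb P}(Q),\quad\|Z_t\|^2=\frac{a(t)}n+o_{\mathbb P}(Q),\quad\|U_t\|^2=Q_n(t)+o_{\mathbb P}(Q).\tag{11}
$$

The following bounds hold with probability tending to one.

- To the left of $I$, monotonicity and Step 1 give $\|G_t\|^2\ge100Q$ and $\|Z_t\|^2\le\|Z_{t_n}\|^2\le Q$.
- To the right of $I$, $\|G_t\|^2\le\|G_{t_n}\|^2\le Q$ and $\|Z_t\|^2\ge a(t)/(8n)\ge16Q$.

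For the last bound, apply (9) and Chebyshev's inequality at the $O(\log n)$ times $2^kt_n\in\mathcal T_n$. At each of them, $\|Z_t\|^2<a(t)/(2n)$ has probability at most $C/a(t_n)=n^{\beta-1+o(1)}$. Then use monotonicity and $a(2t)\le4a(t)$.

Consequently, with probability tending to one,

$$
\|U_t\|^2\ge cV_n(t)\ \text{ on }\mathcal T_n,\qquad\|U_t\|^2\ge9Q\ \text{ on }\mathcal T_n\setminus I.\tag{12}
$$

**Step 3: validation.** Let $\|\cdot\|_v$ be the empirical norm on the validation inputs, and let $\varepsilon'$ be the validation noise. A sub-Gaussian union bound gives, uniformly in $t\in\mathcal T_n$,

$$
|\langle\varepsilon',h_t-f^*\rangle_v|\le O_{\mathbb P}\big(\sqrt{\log n/n}\big)\,\|h_t-f^*\|_v .
$$

Comparing the validation losses at $\hat t$ and $t_n$ therefore yields

$$
\|h_{\hat t}-f^*\|_v\le\|h_{t_n}-f^*\|_v+o_{\mathbb P}(\sqrt Q).\tag{13}
$$

By Lemma A.2, $\|W_t\|+\|W_t\|_v=o_{\mathbb P}(\sqrt{V_n(t)})$ uniformly.

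To compare the two norms of $U_t$, consider its three parts at a point $x$.

- The term $r(tT)f^*(x)$ is bounded by Assumption 3.
- The term $r(tT)f_0(x)$ is Gaussian. Since $K-\Sigma$ is positive semidefinite, its variance is at most $\|r(tT)k_x\|_{\mathcal H}^2\le C$.
- We have $Z_t(x)=\sum_i\varepsilon_iy_i$ with $y_i=\langle k_x,\varphi_t(T)k_{X_i}\rangle_{\mathcal H}/n$. Here $|y_i|\le C$ and $n\mathbb Ey_i^2\le C$, so $\mathbb Ee^{\pm Z_t(x)}\le(1+C/n)^n$.

Thus $\mathbb Ee^{|U_t(x)|}\le C$ for all $t\in\mathcal T_n$ and $P$-almost all $x$. Truncating $|U_t|$ at $\log^2n$ changes either norm by $o_{\mathbb P}(1/n)$, uniformly in $t$. Apply Bernstein's inequality to the truncated squares, conditionally on training, and take a union bound:

$$
\max_{t\in\mathcal T_n}\big|\|U_t\|_v-\|U_t\|\big|=O_{\mathbb P}(n^{-1/2}\log^{5/2}n)=o_{\mathbb P}(\sqrt Q).
$$

So (13) becomes $\|U_{\hat t}\|\le\|U_{t_n}\|+o_{\mathbb P}\big(\sqrt{V_n(\hat t)}\big)$.

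**Step 4: the selected network.** By (11) and (12), $\hat t\in I$ with probability tending to one, and $Q_n(\hat t)/Q\to1$ in probability. Applying (7) at $\hat t$, with $u\to1$ from both sides, gives $a(\hat t)/(nQ)\to\beta$. Hence $B(\hat t)/Q\to1-\beta$.

Now (10) and (11) imply $\|U_{\hat t}-U_{t_n}\|=o_{\mathbb P}(\sqrt Q)$. Since $b(t_n)=o(Q)$, each member satisfies

$$
\big\|h^{(i)}-f^*-r(t_nT)f_0^{(i)}-Z_{t_n}\big\|=o_{\mathbb P}(\sqrt Q).\tag{14}
$$

The $m$ Gaussian terms have squared norms $(1-\beta+o_{\mathbb P}(1))Q$, and $\|Z_{t_n}\|^2=(\beta+o_{\mathbb P}(1))Q$. All inner products between distinct terms are $o_{\mathbb P}(Q)$, by Assumption 3 and (9). Expanding $\|S\|^2$ and $\|\bar h-f^*\|^2$ proves the theorem. ∎

**Proof of Proposition 4.2.** Since $a(t)\le\sigma_+^2t\operatorname{tr}T$,

$$
B(t)\ge Q(t^2)-C/t=t^{-2\beta+o(1)}-C/t .
$$

So $tB(t)\to\infty$. Since $\mu\, r(t\mu)^2\le1/t$ and $T_\Sigma\preceq T$, both $b(t)$ and $\|r(tT)T_\Sigma r(tT)\|_{\rm op}$ are $O(1/t)$. Both are therefore $o(p(t))$. Finally, $r(tT)$ is a contraction on $\mathcal H$, which bounds $\|r(tT)f^*\|_\infty$. ∎

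## Appendix B. Proofs for Section 5

Write $\Psi^k$ for the pseudodifferential operators of order $k$ on a closed $d$-manifold. We use the composition calculus and the following published facts.

**(F1)** [15, Ch. XII] Powers of a positive, injective, classical elliptic operator of nonzero order are classical elliptic, with the corresponding power of the principal symbol. Let $\Lambda$ be such an operator of order one, with principal symbol $\lambda$. Let $F$ range over functions satisfying $|F^{(j)}(s)|\le C_js^{k-j}$ for $s>0$ and all $j$. Then $F(\Lambda)$ is bounded in $\Psi^k$, with symbol $F(\lambda)$ at large frequencies, modulo a bounded family of order $k-1$.

**(F2)** [15] Bounded families in $\Psi^0$ are uniformly bounded on $L^2$ and on Hölder spaces with exponent in $(0,1)$. Bounded families of order less than $-d$ have uniformly bounded continuous kernels.

**(F3)** [16] A nonnegative classical operator of order $-k<0$ with principal symbol $a_0$, elliptic or not, has $s^{-d/k}\big((2\pi)^{-d}\operatorname{vol}\{a_0>1\}+o(1)\big)$ eigenvalues above $s$ as $s\downarrow0$.

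**(F4)** [17, XIII.5] If $E\ge0$ is monotone, $0<\gamma<1$ and $\int_0^\infty e^{-s}E(st)\,ds\sim ct^{-\gamma}$ as $t\to\infty$, then $E(t)\sim ct^{-\gamma}/\Gamma(1-\gamma)$.

Put $\eta=t^{-1/(d+1)}$, $v_P(x,t)=\operatorname{Var}\big(r(tT)f_0(x)\big)$ and $v_D(x,t)=\operatorname{Var}Z_t(x)$.

**Lemma B.1.** In the setting of Theorem 5.1, Assumption 1(a) holds. There are constants $c_P,c_D>0$ such that, uniformly in $x$ as $t\to\infty$,

$$
v_P(x,t)\sim c_P\,\rho^2\zeta^3\,\eta^3,\qquad n\,v_D(x,t)\sim c_D\,\sigma^2\rho^2\zeta\,\eta^{-d}.
$$

*Proof.* **Step 1: the symbols.** Write $\theta=\theta_0$. On $\mathcal X\times\mathcal X$ it stays below $\pi$ and vanishes only on the diagonal. So both kernels are smooth off the diagonal.

The recursion makes $\theta_l$ analytic in $\theta$ near zero, with $\theta_l=\theta-l\theta^2/(3\pi)+O(\theta^3)$. Hence

$$
K_L=L+1-\frac{L(L+1)}{2\pi}\theta+O(\theta^2),\qquad\cos\theta_L=1-\frac{\theta^2}2+\frac L{3\pi}\theta^3+O(\theta^4).
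$$

In local coordinates, $\theta^2=(x-x')^\top\mathsf g(x,x')(x-x')$, where $\mathsf g$ is smooth, positive definite, and equal to the metric on the diagonal. The even parts of the two expansions are therefore smooth. The odd parts are smooth multiples of $\theta$ and $\theta^3$.

Away from the origin, the Fourier transforms of $-|z|$ and $|z|^3$ on $\mathbb R^d$ are positive multiples of $|\xi|^{-d-1}$ and $|\xi|^{-d-3}$. Fourier inversion, with $\mathsf g$ as a parameter, shows that $T$ and $T_\Sigma$ are classical pseudodifferential operators. Their principal symbols are

$$
c\,\rho^2q\,|\xi|^{-d-1}\qquad\text{and}\qquad c'\rho^2q\,|\xi|^{-d-3},\qquad c,c'>0 .
$$

Both maps in the recursion have nonnegative power series in $\cos\theta_{l-1}$, and the first has linear coefficient $1/2$. By the Schur product theorem, $K\succeq\Sigma\succeq2^{1-L}\Sigma_1$, where $\Sigma_1$ is the covariance for $L=1$.

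Suppose the quadratic form of $\Sigma_1$ vanishes at $u\in L^2(P)$. Then $\int(w^\top x+w_0)_+u(x)\,dP=0$ for all $(w,w_0)$. Differentiating twice in $w_0$ shows that every one-dimensional projection of $u\,dP$ vanishes, so $u=0$. Thus $T$ and $T_\Sigma$ are injective, and Assumption 1(a) holds.

**Step 2: the variances.** By (F1), $\Lambda=T^{-1/(d+1)}$ is elliptic of order one, with principal symbol $\lambda=c\zeta|\xi|$. Put $F(s)=r(s^{-d-1})$, so that $r(tT)=F(\eta\Lambda)$. For $0<\eta\le1$, (F1) shows that

$$
\begin{aligned}
&\eta^{-k}F(\eta\Lambda)&&\text{is bounded in }\Psi^k&&\text{for }0\le k\le d+1,\\
&\eta^{k}(1-F)(\eta\Lambda)&&\text{is bounded in }\Psi^{-k}&&\text{for }0\le k\le d+1.
\end{aligned}\tag{15}
$$

The function $v_P$ is the diagonal of the kernel of $F(\eta\Lambda)T_\Sigma F(\eta\Lambda)$ with respect to $P$. Take $k=7/4$ in (15). Replacing this product by the operator whose symbol is the product of the leading symbols leaves an error of $\eta^{7/2}$ times a bounded family of order $-d-1/2$. By (F2),

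$$
v_P=c\rho^2\int F(\eta\lambda)^2|\xi|^{-d-3}\,d\xi+O(\eta^{7/2})=c_P\rho^2\zeta^3\eta^3+O(\eta^{7/2}).
$$

Since $F(s)=O(s^2)$, the integral converges at zero, and bounded frequencies contribute $O(\eta^4)$.

Similarly, $nv_D$ is the kernel diagonal of $(1-F)(\eta\Lambda)\,\sigma^2\,(1-F)(\eta\Lambda)$. For smooth $\sigma^2$, take $k=d/2-1/4$ to get

$$
nv_D=\frac{c\,\sigma^2}{q}\int\big(1-F(\eta\lambda)\big)^2d\xi+O(\eta^{1/2-d})=c_D\sigma^2\rho^2\zeta\,\eta^{-d}+O(\eta^{1/2-d}).
$$

Here we used $q^{-1}\zeta^{-d}=\rho^2\zeta$. Since $v_D$ is monotone in $\sigma^2$, uniform approximation from above and below handles continuous $\sigma^2$. ∎

**Proof of Theorem 5.1.** (i) Integrating Lemma B.1 gives $p(t)\sim c\eta^3$ and $a(t)\sim c'\eta^{-d}$.

Let $\lambda_j=\mu_j^{-1/(d+1)}$. By ellipticity, $f^*\in H^{3/2}$ means $\sum_j\lambda_j^3\langle f^*,e_j\rangle^2<\infty$. The function $F(s)^2/s^3$ is bounded and vanishes at zero. Dominated convergence gives

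$$
\frac{b(t)}{\eta^3}=\sum_j\lambda_j^3\langle f^*,e_j\rangle^2\,\frac{F(\eta\lambda_j)^2}{(\eta\lambda_j)^3}\to0 .
$$

By (F2) and (15) with $k=2$, $\|r(tT)T_\Sigma r(tT)\|_{\rm op}=O(\eta^4)$. With $k=0$, the functions $r(tT)f^*$ are bounded in a Hölder norm. So Assumption 3 holds.

Minimizing $(1+o(1))(c\eta^3+c'\eta^{-d}/n)$ gives $Q(n)\sim c''n^{-3/(d+3)}$. Proposition 3.1 and Theorems 3.2 and 4.1 now apply with $\beta=3/(d+3)$, for which $\beta/(1-\beta)=3/d$.

(ii) At $t=t_n$ we have $\eta\asymp n^{-1/(d+3)}$ and $v_P\asymp v_D\asymp Q(n)$. Since $Pv_D/Pv_P\to3/d$, Lemma B.1 gives $v_D/v_P\to\Theta$ uniformly.

The weights in $Z_{t_n}(x)=\sum_i\varepsilon_iy_i$ satisfy

$$
|y_i|\le Ct_n/n\asymp\eta^2=o(\sqrt{v_D}).
$$

Lyapunov's theorem shows that $Z_{t_n}(x)/\sqrt{v_D}$ is asymptotically standard normal. The variables $r(t_nT)f_0^{(i)}(x)$ are independent $N(0,v_P)$ and independent of $Z_{t_n}$.

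Every subsequence has a further subsequence along which the remainders in (14) are $o_{\mathbb P}(\sqrt{Q(n)})$ at $P$-almost every $x$. At such points,

$$
\frac{\bar h(x)-f^*(x)}{S(x)}\Rightarrow\sqrt{1/m+\Theta(x)}\;\mathsf t_{m-1},
$$

because the mean and variance of a Gaussian sample are independent. Dominated convergence proves (ii).

(iii) Let $S_0$ be the sample standard deviation of the Gaussian terms in (14). Then

$$
\|S-S_0\|=o_{\mathbb P}\big(\sqrt{Q(n)}\big),\qquad\mathbb E\|S_0-\sqrt{v_P}\|^2\le\frac{2p(t_n)}{m-1}.
$$

For constant $\sigma^2$, Lemma B.1 shows that $v_D$ is asymptotically proportional to $\rho^{4/3}v_P^{1/3}$. Replacing $S$ by $\sqrt{v_P}$ in $\hat v$ therefore gives $(1+o(1))v_D$.

Since $|y^{2/3}-z^{2/3}|\le|y-z|^{2/3}$ for $y,z\ge0$, it follows that $(\hat v+S^2/m)/v_D\to1$ in $\mathbb P\otimes P$-probability in the iterated limit. The normal limit from the proof of (ii) completes the argument.

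(iv) Choose $s'\in(\max(s,1/2),3/2)$ and let $f^*=\sum_j\lambda_j^{-d/2-s'}e_j$. By (F3), $\lambda_j\asymp j^{1/d}$. So $f^*\in H^s$, and Assumption 2 holds with $f_2=0$.

The terms with $\lambda_j\ge1/\eta$ give $b(t)\ge c\eta^{2s'}$, so $p=o(b)$. Since $t_n\to\infty$, Proposition 3.1 gives $\mathrm{PV}_n(t_n)=o(R(n))$. ∎

**Proof of Theorem 5.2.** Place the support of $P$ in the flat part of a smooth closed hypersurface in $\mathbb R^{d+1}$. This preserves inner products and hence the kernels. On the hypersurface, $q$ is Riemann integrable. The smooth function $f^*$ extends to a smooth function there, which lies in the kernel's Hilbert space by ellipticity. So $f^*\in\mathcal H$.

The eigenvalues $\mu_j$ are monotone in $q$. Bracket $q$ between squares of smooth functions and apply (F3). This gives $\#\{\mu_j>s\}\sim cs^{-d/(d+1)}$, hence $a(t)\sim c'\eta^{-d}$.

Put $\gamma=3/(d+1)<1$. To find $p$, consider

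$$
H_q(t):=\sum_j\frac{c_j}{1+t\mu_j}=\mathbb E\min_{u\in\mathcal H}\big\{\|f_0-u\|^2+\|u\|_{\mathcal H}^2/t\big\}.
$$

The minimum may be taken in the kernel's Hilbert space on the whole hypersurface, so $H_q$ is monotone in $q$.

Let $\tilde q$ be a smooth positive weight, with operators $\tilde T$ and $\tilde T_\Sigma$, and put $\mathsf F=(1+t\tilde T)^{-1}$. The calculation in Lemma B.1, now with $k=7/2\le d+1$, gives

$$
H_{\tilde q}(t)=\operatorname{tr}(\mathsf F\tilde T_\Sigma)\sim c_0\,t^{-\gamma}\int(\rho^2\tilde q)^{1-\gamma}\,d\mathrm{vol}.
$$

Taking $\tilde q\ge q$ bounds $H_q$ from above.

For a lower bound, take a smooth $0\le\chi\le1$ and a smooth positive $\tilde q$ with $\tilde q\le q$ on the support of $\chi$. Put $v=\chi\mathsf Ff_0$, and use inner products weighted by $\tilde q$. For every $u$,

$$
\int(f_0-u)^2q\,d\mathrm{vol}\ge2\langle v,f_0-u\rangle-\langle v,v\rangle,\qquad\frac{\|u\|_{\mathcal H}^2}t\ge2\langle v,u\rangle-t\langle v,\tilde Tv\rangle .
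$$

Adding these and taking expectations gives

$$
H_q(t)\ge\operatorname{tr}\big[(2\chi\mathsf F-\mathsf F\chi^2\mathsf F-t\,\mathsf F\chi\tilde T\chi\mathsf F)\,\tilde T_\Sigma\big].
$$

Apply (15) to the three terms with $k=7/2$, $7/4$ and $(d+1)/2+7/4$. The operator in parentheses is $\eta^{7/2}$ times a bounded family of order $7/2$. Its leading symbol is $2\chi-\chi^2$ times that of $\mathsf F$. Hence

$$
\liminf_{t\to\infty} t^\gamma H_q(t)\ge c_0\int(2\chi-\chi^2)(\rho^2\tilde q)^{1-\gamma}\,d\mathrm{vol}.
$$

By Riemann integrability, both bounds can be brought arbitrarily close to $c_0\int(\rho^2q)^{1-\gamma}d\mathrm{vol}>0$. So $H_q(t)\sim ct^{-\gamma}$.

Apply (F4) to $E(t)=\sum_jc_je^{-t\mu_j}$. We have $p(t)=E(2t)$ for gradient flow and $p(t)=\int_0^\infty se^{-s}E(st)\,ds$ for weight decay. In both cases $p(t)\sim c\,t^{-\gamma}=c\eta^3$.

As in Proposition 4.2, $b(t)$ and $\|r(tT)T_\Sigma r(tT)\|_{\rm op}$ are $O(1/t)=o(p(t))$, and $r(tT)f^*$ is uniformly bounded. The operator norm bound also forces $\Sigma$ to have infinite rank. Thus Assumptions 1 and 3 hold, and the last paragraph of the proof of Theorem 5.1(i) applies. ∎
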